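# Limits of Fusing Center Effects in Logistic Regression: Lower Bounds for Convex and Symmetric Shrinking Penalties, and a Penalty That Escapes Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a logistic model with $k$ center-specific intercepts, a common unpenalized treatment effect $\theta$, and $m$ patients per arm and center. The intercepts carry a penalty that is fixed in advance and *shrinking*, meaning that clipping the intercepts does not increase it. Accuracy is measured by the worst-case median error for $\theta$ over a bounded parameter set. If $m\to\infty$ and $k/m\to\infty$, no convex penalty of this kind improves on the $1/m$ error of maximum likelihood, even in the leading constant. Penalties that are invariant under relabeling of the centers, convex or not, cannot improve its order. If also $\log k=o(m)$, adaptive pairwise fusion with a deterministic tuning parameter retains at least the fraction $3-2\sqrt2$ of that error. In contrast, we construct a shrinking penalty with error $O(\sqrt{\log n/n})$, $n=2mk$, for all $k$ and $m$, including matched pairs. The construction is not computationally practical.

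**Keywords:** Categorical Predictors, Fused Lasso, Incidental Parameters, Lower Bounds, Varying-Coefficient Models

## 1 Introduction

When a factor has many levels, it is natural to regularize its coefficients by fusing them. Oelker, Gertheiss and Tutz (2012) develop this approach for generalized linear models. They prove consistency, and oracle properties for an adaptive penalty, when every level holds a fixed positive share of the sample. In their first application, a multi-center trial, they fuse the center intercepts and leave the treatment effect unpenalized. They point out that its estimate hardly differs from that of maximum likelihood (ML).

We ask how far the guarantees for such a treatment effect can be extended when there are many centers. ML then suffers from incidental parameter bias (Neyman and Scott, 1948; Breslow, 1981), of order $1/m$ for centers with $m$ patients per arm (Hahn and Newey, 2004). Conditioning removes the problem (Andersen, 1970), but does not estimate or cluster the centers. Since fusion reduces the number of parameters, one might hope that a good penalty serves both purposes.

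Bias-reducing penalties and priors are known if they may involve the common parameter (Bester and Hansen, 2009; Arellano and Bonhomme, 2009; Yan et al., 2026). Fan et al. (2018) penalize only the incidental parameters, in a linear model where these are sparse. The work closest to our lower bounds is Bonhomme et al. (2022). They show that a particular two-step estimator, based on k-means clustering of the intercepts, keeps a bias of the ML order. Celentano and Montanari (2022) prove lower bounds over a whole class of convex penalties, but for estimating the full coefficient vector in linear regression. We know of no earlier lower bound on incidental parameter bias that holds over entire classes of intercept penalties. Nor do we know an earlier fixed penalty on the intercepts alone that is uniformly consistent for bounded center size.

Section 2 proves such lower bounds for convex and for symmetric shrinking penalties, with the exact constant in the convex case. It also treats the adaptive penalty of Oelker et al. (2012). Section 3 constructs a shrinking penalty with a nearly parametric rate, which shows that convexity and symmetry cannot both be dropped from the lower bounds. All proofs are in the Appendix.

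## 2 Penalized Estimation

Each of $k$ centers has $m$ treated and $m$ control patients, so $n=2mk$. The binary responses are independent. Their logit in center $i$ is $\alpha_i+\theta$ under treatment and $\alpha_i-\theta$ under control. This is the balanced case of model (15) in Oelker et al. (2012). The true parameter lies in

$$\Omega=[-B,B]^k\times\Theta,\qquad \Theta=[\theta_-,\theta_+],$$

where $B>0$ and $0<\theta_-<\theta_+$ are arbitrary but fixed.

Let $t_i$ be the number of events in center $i$. Let $S$ be the total number of events under treatment minus that under control. The log-likelihood is

$$l(\alpha,\theta)=\sum_{i=1}^k\big\{(t_i-m)\alpha_i-m\log(2\cosh\alpha_i+2\cosh\theta)\big\}+\theta S .$$

A *penalty* is a function $P:\mathbb R^k\to[0,\infty]$ with $P(0)<\infty$. It includes its tuning parameters and may depend on $k,m,B,\Theta$. Except in Proposition 3, it does not depend on the responses. An *estimate based on $P$* is any function $(\hat\alpha,\hat\theta)$ of the data with

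$$l(\hat\alpha,\hat\theta)-P(\hat\alpha)\ \ge\ \sup_{\alpha\in\mathbb R^k,\ \vartheta\in\mathbb R}\{l(\alpha,\vartheta)-P(\alpha)\}-1 .\tag{1}$$

The tolerance ensures that estimates exist even under separation. Every result holds for every choice satisfying (1), in particular for exact maximizers. The worst-case median error is

$$r(\hat\theta)=\inf\big\{\epsilon:\ \mathbb P_{\alpha,\theta}(|\hat\theta-\theta|\le\epsilon)\ge1/2\ \text{ for all }(\alpha,\theta)\in\Omega\big\}.$$

### 2.1 Classes of Penalties

Write $[\alpha]_L$ for $\alpha$ with each entry clipped to $[-L,L]$. We call $P$ *shrinking* if

$$P([\alpha]_L)\le P(\alpha)\quad\text{for all }\alpha\text{ and all }L\ge0,$$

and *symmetric* if it is invariant under permutations of the centers.

The nominal and ordinal penalties of Oelker et al. (2012) are

$$\lambda_1\sum_{i<j}|\alpha_i-\alpha_j|+\lambda_2\sum_i|\alpha_i|\qquad\text{and}\qquad\lambda_1\sum_{i\ge2}|\alpha_i-\alpha_{i-1}|+\lambda_2\sum_i|\alpha_i| .$$

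Both are convex and shrinking. So are their versions with fixed nonnegative weights, the Ridge penalty and the grouped Lasso.

Many nonconvex penalties are symmetric and shrinking. Examples are pairwise $L_0$ fusion (Oelker et al., 2015), concave pairwise fusion (Ma and Huang, 2017) and the SCOPE penalty (Stokell et al., 2021). Another is any nondecreasing function of the number of clusters, which covers exhaustive minimization of AIC or BIC over partitions.

### 2.2 Large Sample Properties

Consider sequences of designs and penalties with

$$m\to\infty,\qquad k/m\to\infty .\tag{2}$$

The second condition says that $1/m$ dominates the sampling error $n^{-1/2}$. No upper bound on $k$ is imposed.

**Proposition 1** *Assume (2), and let the estimates be based on convex shrinking penalties.*

*(a) Fix $\theta\in\Theta$ and $0<\delta<1$. Suppose that at $\alpha=0$*

$$\liminf\ \mathbb P_{0,\theta}\Big(|\hat\theta-\theta|\le\delta\,\frac{\sinh\theta}{2m}\Big)>0 .$$

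*Then $\sup_{\alpha\in[-B,B]^k}\mathbb P_{\alpha,\theta}(|\hat\theta-\theta|>M/m)\to1$ for every $M>0$.*

*(b) We have $\liminf m\,r(\hat\theta)\ge\frac12\sinh\theta_+$. For $P=0$, $m\,r(\hat\theta)\to\frac12\sinh\theta_+$.*

Thus ML is asymptotically minimax in this class. Its bias at $\alpha=0$ is $\sinh\theta/(2m)$ to first order. A convex shrinking penalty that removes any fixed fraction of this bias has an error of larger order somewhere else.

Giving up convexity does not improve the order, as long as the labels of the centers play no role.

**Proposition 2** *There are $c>0$ and $m_0$, depending only on $B$ and $\Theta$, with the following property. If $m\ge m_0$ and $k\ge m_0m$, every estimate based on a symmetric shrinking penalty satisfies $r(\hat\theta)\ge c/m$.*

Proposition 1(b) holds along every sequence (2), so the same statement is true for convex shrinking penalties. Two consequences follow for both classes. For fixed $m\ge m_0$, no sequence of penalties is uniformly consistent as $k\to\infty$. If $m\to\infty$, the rate $r(\hat\theta)=O(n^{-1/2})$ requires $k=O(\sqrt n)$.

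The adaptive nominal intercept penalty of Oelker et al. (2012), with a common factor for all pairs, is

$$P^{ad}(\alpha)=\lambda\sum_{i<j}\frac{|\alpha_i-\alpha_j|}{|\hat\alpha_i^{ML}-\hat\alpha_j^{ML}|}.\tag{3}$$

We read $0/0$ as $0$, and a positive number divided by $0$ as $\infty$. If the ML estimate does not exist, the penalized estimate may be defined arbitrarily.

**Proposition 3** *Assume (2) and $\log k=o(m)$. For every deterministic sequence $\lambda>0$, estimates based on (3) satisfy*

$$\liminf m\,r(\hat\theta)\ge(3-2\sqrt2)\cdot\tfrac12\sinh\theta_+ .$$

All three proofs use intercepts of size $m^{-1/2}$. In that range the bias is proportional to the mean square of the fitted intercepts minus that of the true ones (Lemma 1). Removing it therefore means matching the spread of the intercepts, a goal familiar from Louis (1984). The proofs show that this cannot be done for several data sets at once.

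## 3 An Alternative Penalty

The lower bounds might suggest that a penalty must involve $\theta$ in order to remove the bias. This is false.

**Proposition 4** *There is a constant $C$, depending only on $B$ and $\Theta$, with the following property. For all $k,m\ge1$ there is a shrinking penalty on the intercepts, not depending on the responses, such that every estimate based on it satisfies*

$$\sup_{(\alpha,\theta)\in\Omega}\mathbb P_{\alpha,\theta}\Big(|\hat\theta-\theta|>C\sqrt{\frac{\log n}{n}}\Big)\le\frac Cn .$$

No clustering, sparsity or distribution of the true intercepts is assumed. The rate is within a factor $\sqrt{\log n}$ of the rate for known intercepts. The result includes $m=1$, where ML converges to $2\theta$. The model is symmetric in the centers, yet for fixed $m\ge m_0$ and large $k$, a shrinking penalty with this accuracy must treat them asymmetrically.

The likelihood factors into the distribution of the totals $t=(t_1,\dots,t_k)$ and a conditional likelihood that is free of $\alpha$. We build the penalty so that, with high probability, the penalized profile of the first factor favors no treatment effect over the true one by more than a power of $n$. The conditional likelihood then determines the estimate.

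The penalty can be viewed as a code length in the sense of Barron and Cover (1991). Its construction is inspired by the minimum complexity denoiser of Donoho (2002) and the covering arguments of Vereshchagin and Vitányi (2010), but uses none of their results. The choice of code matters: Brand (2020) shows that strict minimum message length can be inconsistent in the Gaussian Neyman–Scott problem.

## 4 Summary and Discussion

With many moderately large centers, convex and symmetric shrinking penalties leave a worst-case error of order at least $1/m$ in the treatment effect. In the convex case even the constant of ML cannot be improved. Without these two restrictions, a penalty on the intercepts alone reaches a nearly parametric rate. None of this conflicts with Oelker et al. (2012), who keep both the number of levels and the true parameter fixed.

The lower bounds require $m$ to be sufficiently large. They do not cover cross-validated tuning, greedy forward selection, or methods that integrate the intercepts out. The constant in Proposition 2 is not explicit, and we do not claim that the one in Proposition 3 is sharp. The penalty in Proposition 4 comes from a search over exponentially many outcomes. Whether a computationally efficient version exists is left open.

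## Appendix

Constants $c,C$ depend only on $B$ and $\Theta$ and may change from line to line.

### A Local Expansion

Assume (2). Put $\langle a,a'\rangle=k^{-1}\sum_ia_ia_i'$, with norm $\|\cdot\|$. A sequence of vectors is *uniformly square integrable* (u.s.i.) if $\lim_{L\to\infty}\limsup\|a-[a]_L\|=0$. Equivalently, $\lim_{L\to\infty}\limsup k^{-1}\sum_i a_i^2I(|a_i|>L)=0$. Define

$$x_i=\frac{t_i-m}{\sqrt m},\qquad v=v(\theta)=\frac1{1+\cosh\theta},$$

$$U(\alpha,\theta)=\frac{\sinh\alpha}{\cosh\alpha+\cosh\theta},\qquad q(\alpha,\theta)=\frac{\cosh\alpha-1}{\cosh\alpha+\cosh\theta}.$$

With $U'=\partial U/\partial\alpha$, we have

$$\mathbb Ex_i=\sqrt m\,U(\alpha_i,\theta),\qquad \operatorname{Var}x_i=U'(\alpha_i,\theta),\qquad \mathbb ES=m\tanh(\theta/2)\sum_i\{1-q(\alpha_i,\theta)\}.$$

Moreover $0<U'\le1/2$, $U'(0,\theta)=v$, $0\le q\le\min(\alpha^2,1)$ and $q=v\alpha^2/2+O(\alpha^4)$.

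A *scenario* consists of a fixed $\theta\in\Theta$ and deterministic intercepts $\alpha=A/\sqrt m\in[-B,B]^k$ such that the empirical law of $A$ converges, weakly and in second moment, to the law of a variable $A^*$. Every law with finite second moment arises in this way, by discretizing and clipping its quantile function.

Let $Z\sim N(0,1)$ be independent of $A^*$. A deterministic sequence of data sets is *typical* for the scenario if:

- (T1) the empirical law of the pairs $(A_i,x_i)$ converges, weakly and in second moments, to the law of $(A^*,\,vA^*+\sqrt v\,Z)$;
- (T2) $S/k=\tanh(\theta/2)\,(m-v\|A\|^2/2)+o(1)$.

Both convergences hold in probability. For (T1), the properties of $U$ give $\|\mathbb Ex-vA\|\to0$. The variables $x_i-\mathbb Ex_i$ are independent, have bounded fourth moments, and are asymptotically $N(0,v)$ uniformly over bounded $A_i$. Chebyshev's inequality then gives the claim. For (T2), use the properties of $q$ and $\operatorname{Var}(S/k)\le m/(2k)\to0$.

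Consequently, *a typical sequence can be chosen inside any sequence of events whose probabilities stay bounded away from zero.*

**Lemma 1** *Take a typical sequence of data sets, any sequence of shrinking penalties, and points satisfying (1) with $\hat\theta\to\theta$. Put*

$$a=\sqrt m\,[\hat\alpha]_1,\qquad \pi(a')=P(a'/\sqrt m)/k,\qquad f(a')=\langle x,a'\rangle-\tfrac v2\|a'\|^2 .$$

*Then $a$ is u.s.i. and $\pi(a)<\infty$. For every u.s.i. sequence $a'$,*

$$f(a)-\pi(a)\ge f(a')-\pi(a')-o(1).\tag{4}$$

*Furthermore,*

$$m(\hat\theta-\theta)=\tfrac12\sinh\theta\,\big(v\|a\|^2-v\|A\|^2\big)+o(1).\tag{5}$$

*Proof.* Let

$$\rho(z)=m\log\frac{\cosh(z/\sqrt m)+\cosh\hat\theta}{1+\cosh\hat\theta},\qquad g_i(z)=x_iz-\rho(z).$$

By (1), $\sqrt m\,\hat\alpha$ maximizes $a'\mapsto k^{-1}\sum_i g_i(a_i')-\pi(a')$ up to $1/k$, and its penalty is finite. The function $\rho$ is even and convex, with $0\le\rho(z)\le z^2/4$ and $\rho''\ge c$ on $[-\sqrt m,\sqrt m]$.

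If $|x_i|\le c\sqrt m$, clipping the argument at $\sqrt m$ does not decrease $g_i$. For any other $i$ it costs at most $Cm$, and hence at most a constant times $x_i^2$. This is because $g_i\le Cm$ everywhere and $g_i\ge-2m$ on $[-\sqrt m,\sqrt m]$. Since $x$ is u.s.i., the average cost is $o(1)$. Clipping does not increase $\pi$, so $a$ is a maximizer up to $o(1)$.

Now compare $a$ with $[a]_L$, and write $e_i=|a_i-[a_i]_L|$. This gives

$$k^{-1}\sum_i\{c(Le_i+e_i^2/2)-|x_i|e_i\}\le o(1).$$

Hence $\frac c2\|e\|^2\le\|(|x|-cL)_+\|\,\|e\|+o(1)$, so $a$ is u.s.i. As $\rho(z)\to vz^2/2$ locally uniformly, $k^{-1}\sum_i g_i(a'_i)=f(a')+o(1)$ for every u.s.i. sequence. This proves (4).

Finally, $|\partial_\theta^2l|\le n/4$ and (1) imply $|\partial_\theta l(\hat\alpha,\hat\theta)|\le\sqrt{n/2}=o(k)$. Since $m\,q(\hat\alpha_i,\hat\theta)\le a_i^2$ and $a$ is u.s.i., this reads

$$S/k=\tanh(\hat\theta/2)\,(m-v\|a\|^2/2)+o(1).$$

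Compare with (T2). The function $\tanh(\theta/2)$ equals $v\sinh\theta$ and has derivative $v$, which yields (5). $\square$

### Proof of Proposition 1

**(a)** In the scenario $A=0$, choose typical data with $|\hat\theta-\theta|\le\delta\sinh\theta/(2m)$. Denote the associated vectors by $x^0,a^0$. By (5), $v\|a^0\|^2\le\delta+o(1)$.

Choose $R$ so large that

$$\sqrt{R^2-2M/\sinh\theta}>\sqrt\delta+\sqrt{(R-1)^2+1}.\tag{6}$$

This is possible because the difference of the two sides tends to $1-\sqrt\delta$. The deterministic vectors $A=[Rx^0/v]_{B\sqrt m}$ define a second scenario, with the same $\theta$ and $A^*\sim N(0,R^2/v)$. We claim that $\mathbb P(|\hat\theta-\theta|\le M/m)\to0$ in this scenario.

Otherwise, choose typical data in that event along a subsequence, with vectors $x^1,a^1$. By (5), (T1) and $\|x^0-vA/R\|\to0$,

$$v\|a^1\|^2\ge R^2-2M/\sinh\theta-o(1),\qquad \|x^1-x^0\|^2\to v\{(R-1)^2+1\}.$$

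Let $d=a^1-a^0$ and $0<\tau<1$. Convexity gives

$$\pi(a^0+\tau d)+\pi(a^1-\tau d)\le\pi(a^0)+\pi(a^1).$$

Apply (4) with $a^0+\tau d$ for the first data set and with $a^1-\tau d$ for the second. Adding the inequalities gives

$$(1-\tau)v\|d\|^2\le\langle x^1-x^0,d\rangle+o(1).$$

As $\tau$ is arbitrary, $\limsup\sqrt v\,\|d\|\le\sqrt{(R-1)^2+1}$. The inequality $\|a^1\|\le\|a^0\|+\|d\|$ now contradicts (6).

**(b)** Suppose $m\,r(\hat\theta)<\frac\delta2\sinh\theta_+$ along a subsequence, with $\delta<1$. Then the hypothesis of (a) holds at $\theta_+$ and its conclusion fails. This proves the lower bound.

For $P=0$ we evaluate the classical bias expansion. Put $u_i=t_i/m-1$. The profile $l_p(\vartheta)=\sup_\alpha l(\alpha,\vartheta)$ is concave. For $\vartheta>0$,

$$l_p'(\vartheta)=S-m\sum_iH(u_i,\vartheta),\qquad H(u,\vartheta)=\coth\vartheta-\sqrt{u^2+\sinh^{-2}\vartheta}.$$

Indeed, $H(U(\alpha,\vartheta),\vartheta)=\sinh\vartheta/(\cosh\alpha+\cosh\vartheta)$ and $H(\pm1,\vartheta)=0$.

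Write $\gamma=\cosh\theta$ and $\gamma_i=\cosh\alpha_i$. At $(U(\alpha_i,\theta),\theta)$, differentiation gives

$$H_\vartheta=\frac1{1+\gamma\gamma_i},\qquad -H_{uu}\,U'(\alpha_i,\theta)=\sinh\theta\,\frac{\gamma+\gamma_i}{(1+\gamma\gamma_i)^2}.$$

The function $H$ is smooth on $[-1,1]\times(0,\infty)$, and $\operatorname{Var}u_i=U'/m$. By Taylor's formula, $l_p'(\theta)/(mk)$ has mean $(2mk)^{-1}\sum_i(-H_{uu}U')+O(m^{-3/2})$. Its variance is $O(1/n)=o(m^{-2})$.

On any shrinking neighborhood of $\theta$, we have $-l_p''/(mk)=k^{-1}\sum_i(1+\gamma\gamma_i)^{-1}+o_{\mathbb P}(1)$, which is bounded away from zero. So with probability tending to one the profile has a maximizer, and (1) puts $\hat\theta$ within $O(n^{-1/2})$ of it. Uniformly on $\Omega$,

$$m(\hat\theta-\theta)=\frac{\sinh\theta}2\cdot\frac{\sum_i(\gamma+\gamma_i)(1+\gamma\gamma_i)^{-2}}{\sum_i(1+\gamma\gamma_i)^{-1}}+o_{\mathbb P}(1).$$

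The last ratio lies in $(0,1]$, because $(\gamma-1)(\gamma_i-1)\ge0$. Thus $\limsup m\,r(\hat\theta)\le\frac12\sinh\theta_+$. $\square$

### Proof of Proposition 2

If the claim fails, there is a sequence satisfying (2), with symmetric shrinking penalties, along which $m\,r(\hat\theta)\to0$. In every scenario we can then choose typical data with $m(\hat\theta-\theta)\to0$. By (5), $\|a\|^2\to\mathbb E(A^*)^2$.

**(i) A family of scenarios.** Let $v_0=v(\theta_-)$. Choose $0<\kappa<1/3$ so small that, with $s_1=1/(1+\kappa)$, each $s\in[s_1,1]$ equals $v(\theta)/v_0$ for some $\theta\in\Theta$.

Fix $b\in\mathbb R$. For $\eta\in[0,1)$ and $s\in[s_1,1]$, scenario $\sigma=(\eta,s)$ has $v=sv_0$ and

$$A^*=\frac{bI+\sqrt{1-s}\,Z'}{s\sqrt{v_0}},$$

where $I\sim\text{Bernoulli}(\eta)$ and $Z'\sim N(0,1)$ are independent.

Let $x_\sigma$ and $a_\sigma$ be the increasing rearrangements of $x/\sqrt{v_0}$ and $\sqrt{v_0}\,a$ in this scenario. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We identify a sorted vector $y$ with the function $z\mapsto y_{\lceil k\Phi(z)\rceil}$ in $L^2(\varphi)$, which preserves inner products. Then

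$$x_\sigma\to X_\eta\ \text{ in }L^2(\varphi),\qquad \|a_\sigma\|^2\to\nu_\eta(s):=\frac{1-s+\eta b^2}{s^2},\tag{7}$$

where $X_\eta(z)$ solves $(1-\eta)\Phi(X)+\eta\Phi(X-b)=\Phi(z)$. The limit $X_\eta$ does not depend on $s$, and $X_0(z)=z$.

Scenario $(0,s_1)$ does not involve $b$, and we fix its data once and for all. The functions $a_{(0,s_1)}$ are nondecreasing and u.s.i. By Helly's selection theorem, they converge in $L^2(\varphi)$ along a subsequence, to which we pass. The limit $a^*$ is nondecreasing, and

$$\|a^*\|^2=\nu_0(s_1)=\kappa(1+\kappa).\tag{8}$$

**(ii) A cycle of comparisons.** We use cyclic monotonicity of maximizers (cf. Rockafellar, 1970). Let $\pi_\sigma$ be the value of $\pi(a)$ in scenario $\sigma$, and put

$$h_\sigma=\langle x_\sigma,a_\sigma\rangle-\tfrac s2\|a_\sigma\|^2-\pi_\sigma .$$

Given another scenario $\sigma'=(\eta',s')$, permute the fitted vector of $\sigma$ so that it is ordered like the data of $\sigma'$. By symmetry its penalty is unchanged. Use it as the competitor in (4) for $\sigma'$. By the rearrangement inequality, the left side of (4) is at most $h_{\sigma'}$. Therefore

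$$h_{\sigma'}-h_\sigma\ge\langle x_{\sigma'}-x_\sigma,a_\sigma\rangle-\tfrac12(s'-s)\|a_\sigma\|^2-o(1).\tag{9}$$

Take a finite grid $s_1<s_2<\dots<s_J=1$, and sum (9) around the cycle

$$(0,s_1)\to(\eta,s_1)\to(\eta,s_2)\to\dots\to(\eta,1)\to(0,1)\to(0,s_{J-1})\to\dots\to(0,s_1).$$

The left sides cancel. Pass to the limit using (7), and then let the mesh of the grid tend to zero. Since $\nu_\eta(1)=\eta b^2$, we obtain

$$\begin{aligned}\langle X_\eta-X_0,a^*\rangle&\le\frac12\int_{s_1}^1\{\nu_\eta(s)-\nu_0(s)\}\,ds+\sqrt\eta\,|b|\,\|X_\eta-X_0\|\\&=\tfrac12\eta\kappa b^2+\sqrt\eta\,|b|\,\|X_\eta-X_0\| .\end{aligned}\tag{10}$$

**(iii) Letting $\eta\to0$.** Talagrand's (1996) inequality states that $W_2^2(\mu,N(0,1))\le2\,\mathrm{KL}(\mu\,\|\,N(0,1))$ for every law $\mu$. On the line, the Wasserstein distance $W_2$ is the $L^2$ distance between quantile functions. Bounding KL by the $\chi^2$ divergence gives

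$$\|X_\eta-X_0\|^2\le2\eta^2(e^{b^2}-1).$$

By implicit differentiation, $(X_\eta-X_0)/\eta$ converges pointwise to $\{\Phi(z)-\Phi(z-b)\}/\varphi(z)$. It is bounded in $L^2(\varphi)$, so it also converges weakly. Dividing (10) by $\eta$ yields, for every $b$,

$$\int a^*(z)\{\Phi(z)-\Phi(z-b)\}\,dz\le\tfrac12\kappa b^2 .\tag{11}$$

**(iv) The contradiction.** Let $\psi$ be a primitive of $a^*$. It is convex, and $a^*(0)z\le\psi(z)-\psi(0)\le za^*(z)$. Hence $\psi(Z)$ is integrable, and we normalize $\mathbb E\psi(Z)=0$.

Since $\mathbb E|a^*(Z+u)|\le\|a^*\|e^{u^2/2}$, Fubini's theorem shows that the left side of (11) equals

$$\int_0^b\mathbb Ea^*(Z+u)\,du=\mathbb E\psi(Z+b).$$

By convexity and Jensen's inequality, for all $z$ and $b$,

$$\psi(z)+a^*(z)(b-z)\le\psi(b)\le\tfrac12\kappa b^2 .$$

Taking $b=a^*(z)/\kappa$ gives $a^*(z)^2/(2\kappa)\le za^*(z)-\psi(z)$. Integration against $\varphi$ gives $\|a^*\|^2\le2\kappa\|a^*\|$. By (8), $\kappa(1+\kappa)\le4\kappa^2$, that is, $\kappa\ge1/3$. This contradicts the choice of $\kappa$. $\square$

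### Proof of Proposition 3

Suppose $m\,r(\hat\theta)<\frac\delta2\sinh\theta_+$ along a subsequence, where $0<\delta<1$. We show that $\delta\ge3-2\sqrt2$. Take $\theta=\theta_+$, and assume without loss of generality that $\Lambda=\lambda(k-1)\to\Lambda^*\in[0,\infty]$.

In any scenario, Hoeffding's inequality and $\log k=o(m)$ give $\max_i|u_i-U(\alpha_i,\theta)|\to0$ in probability. Also $|U(\alpha_i,\theta)|\le\tanh(B/2)<1$. Together with the proof of Proposition 1(b), this shows that with probability tending to one the ML estimate exists and has uniformly bounded intercepts. Moreover $\hat\theta^{ML}\to\theta$ in probability.

Put $\tilde a=\sqrt m\,\hat\alpha^{ML}$. The equations $x_i=\sqrt m\,U(\tilde a_i/\sqrt m,\hat\theta^{ML})$ give $|\tilde a_i|\le C|x_i|$ and then $\|\tilde a-x/v\|\to0$ in probability. We choose typical data that also have this property.

For given data, (3) is a shrinking penalty, so Lemma 1 applies. Here $\pi=\Lambda T/2$, where $T(a')$ is the average of $|a_i'-a_j'|/|\tilde a_i-\tilde a_j|$ over all pairs. The function $T$ is subadditive and positively homogeneous, with $T(\tilde a)\le1$.

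**(i) Equal centers.** For $A=0$, (5) gives $v\|a\|^2\le\delta+o(1)$. Also $v\|\tilde a\|^2\to1$ and $\langle x,\tilde a\rangle\to1$. Using $a+\tau\tilde a$ in (4) gives

$$\langle x-va,\tilde a\rangle-\tfrac12\tau v\|\tilde a\|^2\le\Lambda/2+o(1).$$

As $\tau>0$ is arbitrary, $\Lambda^*\ge2(1-\sqrt\delta)$.

**(ii) Dispersed centers.** For $A^*\sim N(0,R^2/v)$, we have $v\|\tilde a\|^2\to R^2+1$ and $v\|a\|^2\ge R^2-\delta-o(1)$. Using $(1-\tau)a$ in (4), for arbitrarily small $\tau$, gives $\pi(a)\le v\langle\tilde a-a,a\rangle+o(1)$. Therefore

$$v\|\tilde a-a\|^2+\Lambda T(a)\le v\|\tilde a\|^2-v\|a\|^2+o(1)\le1+\delta+o(1).\tag{12}$$

By Markov's inequality, all but a fraction $O(1/R)$ of the indices have $\sqrt v\,|\tilde a_i-a_i|\le R^{1/2}$. By (T1), all but a limiting fraction $O(R^{-1/4})$ of the pairs have $\sqrt v\,|\tilde a_i-\tilde a_j|\ge R^{3/4}$. Hence $\liminf T(a)\ge1-O(R^{-1/4})$. Letting $R\to\infty$ in (12) gives $\Lambda^*\le1+\delta$.

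Together, (i) and (ii) give $2(1-\sqrt\delta)\le1+\delta$, which is equivalent to $\delta\ge(\sqrt2-1)^2=3-2\sqrt2$. $\square$

### Proof of Proposition 4

**(i) Two bounds.** Let $p_{\alpha,\theta}(t)$ be the probability of the vector of totals $t\in\{0,\dots,2m\}^k$. The log-probability of each binary response is 1-Lipschitz in its logit. Therefore

$$|\log p_{\alpha,\theta}(t)-\log p_{\alpha',\theta'}(t)|\le n\big(\max_i|\alpha_i-\alpha_i'|+|\theta-\theta'|\big).\tag{13}$$

Since $p_{0,0}\ge2^{-n}$, we have $p_{\alpha,\theta}\ge e^{-Dn}$ on $\Omega$, with $D=B+\theta_++1$.

For fixed $\alpha$, the statistic $S$ is sufficient for $\theta$ and takes $n+1$ values. Summing over the response vectors $y$ gives

$$\sum_t\sup_{\vartheta\in\mathbb R}p_{\alpha,\vartheta}(t)\le\sum_y\sup_\vartheta\mathbb P_{\alpha,\vartheta}(y)=\sum_s\sup_\vartheta\mathbb P_{\alpha,\vartheta}(S=s)\le n+1 .$$

Now round $L\in[0,B]$ down to a multiple of $1/n$ and use (13). For every $\alpha\in[-B,B]^k$,

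$$\sum_t\ \sup_{L\ge0,\ \vartheta\in\mathbb R}p_{[\alpha]_L,\vartheta}(t)\le K:=e(nB+1)(n+1).\tag{14}$$

Let $\Theta_n\subset\Theta$ be a $1/n$-net of size $O(n)$, and put

$$Q=\lceil\log_2(2Ke^{2Dn})\rceil,\qquad N=16\,nQK|\Theta_n| .$$

Then $\log N=O(\log n)$.

**(ii) Construction.** For a weight function $w\ge0$ on $\mathbb R^k$, define

$$F_\theta(t)=\sup_\alpha w(\alpha)p_{\alpha,\theta}(t),\qquad\bar F(t)=\sup_{\vartheta\in\mathbb R}F_\vartheta(t),$$

$$V=\sum_t\bar F(t),\qquad W=\sum_{\theta\in\Theta_n}\sum_t\min\{F_\theta(t),\,4\bar F(t)/N\}.$$

Call $t$ *bad for $\theta$* if $F_\theta(t)<\bar F(t)/N$. We construct $w$ such that

$$\mathbb P_{\alpha,\theta}(t\text{ is bad for }\theta)\le1/n\quad\text{for all }\alpha\in[-B,B]^k,\ \theta\in\Theta_n .\tag{15}$$

Start with $w(0)=1$ and $w=0$ elsewhere, so that $V\le K$. Weights will only increase, so $\bar F\ge e^{-Dn}$ throughout.

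Suppose that $V\le2K$ and that $(\alpha,\theta)$ violates (15). The ratio $\bar F(t)/p_{\alpha,\theta}(t)$ lies in $[e^{-Dn},2Ke^{Dn}]$, which is covered by $Q$ intervals of the form $[z,2z]$. Hence there are a number $\omega\ge2e^{-Dn}/N$ and a set $\mathcal E$ of totals that are bad for $\theta$ such that

$$\mathbb P_{\alpha,\theta}(\mathcal E)\ge\frac1{nQ},\qquad\frac\omega4\le\frac{\bar F(t)}{Np_{\alpha,\theta}(t)}\le\frac\omega2\quad\text{for }t\in\mathcal E .$$

Replace $w$ by $\max(w,\omega)$ on the set $\{[\alpha]_L:L\ge0\}$.

By (14), this step increases $V$ by at most $K\omega$. No term of $W$ decreases. For $t\in\mathcal E$, the term indexed by $(\theta,t)$ was at most $\omega p_{\alpha,\theta}(t)/2$ and is now at least $\omega p_{\alpha,\theta}(t)$. So $W$ increases by at least $\omega/(2nQ)$.

Let $\Sigma$ be the sum of all values $\omega$ used so far, including the current one. After the step,

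$$V\le K+K\Sigma,\qquad\Sigma\le2nQW\le\frac{8nQ|\Theta_n|}{N}\,V=\frac V{2K}.$$

It follows that $V\le2K$ still holds and that $\Sigma\le1$. The step can therefore be repeated whenever (15) fails. Each step adds at least $2e^{-Dn}/N$ to $\Sigma$, so the procedure stops, and then (15) holds.

Set $P=-\log w$. Since $w\le1$ and $w(0)=1$, this is a penalty. It is shrinking, because every set on which $w$ was raised is closed under clipping. The construction does not use the observed responses.

**(iii) Reduction to the conditional likelihood.** Let $(\alpha,\theta)\in\Omega$, and choose $\theta'\in\Theta_n$ within $1/n$ of $\theta$. By (13) and (15), with probability at least $1-e/n$ the observed $t$ is not bad for $\theta'$. In that case $F_\theta(t)\ge\bar F(t)/(eN)$.

Write $l(\alpha',\vartheta)=\log p_{\alpha',\vartheta}(t)+l_c(\vartheta)$. The conditional log-likelihood $l_c$ is free of $\alpha'$. By (1),

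$$\log\bar F(t)+l_c(\hat\theta)\ge l(\hat\alpha,\hat\theta)-P(\hat\alpha)\ge\log F_\theta(t)+l_c(\theta)-1 .$$

So, with probability at least $1-e/n$,

$$l_c(\hat\theta)\ge l_c(\theta)-\log N-2 .\tag{16}$$

**(iv) Localization.** We have $l_c'(\theta)=S-\mathbb E_\theta(S\mid t)$ and $l_c''(\vartheta)=-\operatorname{Var}_\vartheta(S\mid t)$. By Hoeffding's lemma and Jensen's inequality, both $S-\mathbb ES$ and its conditional expectation given $t$ are sub-Gaussian with variance proxy $n/4$. Thus $|l_c'(\theta)|\le2\sqrt{n\log n}$ with probability at least $1-4/n^2$.

Within each center, pair the $j$th treated patient with the $j$th control. Let $d_i$ be the number of discordant pairs in center $i$. Given all pair totals, each discordant pair independently contributes variance $\cosh^{-2}\vartheta$ to $S$. Given the arm totals $y,y'$ of center $i$, with $y+y'=t_i$, the mean of $d_i$ is

$$t_i-\frac{2yy'}m\ \ge\ \frac{t_i(2m-t_i)}{2m}\ \ge\ \frac12\min(t_i,2m-t_i).$$

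The law of total variance now gives

$$-l_c''(\vartheta)\ge\frac{\sum_i\min(t_i,2m-t_i)}{2\cosh^2\vartheta}\ge\frac{\sum_id_i}{2\cosh^2\vartheta}.$$

The $n/2$ pairs are independent. A pair in center $i$ is discordant with probability $\cosh\theta/(\cosh\theta+\cosh\alpha_i)\ge1/(1+\cosh B)$. By Hoeffding's inequality, $-l_c''\ge cn$ on $[\theta-1,\theta+1]$ with probability $1-O(1/n)$.

On the intersection of these events, for $|h|\le1$,

$$l_c(\theta+h)-l_c(\theta)\le2|h|\sqrt{n\log n}-cnh^2/2 .$$

For a sufficiently large $C$ and all large $n$, the right side is below $-\log N-2$ at $|h|=C\sqrt{\log n/n}$. Concavity of $l_c$ and (16) then give $|\hat\theta-\theta|\le C\sqrt{\log n/n}$. Increasing $C$ covers the remaining small $n$. $\square$
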